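\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathpazo,enumitem}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist[enumerate]{label={\rm(\roman*)}}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\D}{D}
\DeclareMathOperator{\Pro}{P}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
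\newcommand{\RR}{\mathbb{R}}
\newcommand{\BCC}{\overleftarrow{CC}}
\newcommand{\FCC}{\overrightarrow{CC}}
\newcommand{\BE}{\overleftarrow{E}}
\newcommand{\FE}{\overrightarrow{E}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\langle#1\rangle}

\begin{document}

\title{\sffamily Bregman circumcenters: a sharp existence threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Every simplex has a Euclidean circumcenter, but it need not have a Bregman circumcenter.
We prove that a simplex has a unique backward Bregman circumcenter for all kernels of condition number at most $\kappa$ if and only if $\kappa<\cot^2(\theta/2)$, where $\theta$ is Jamet's angle of the simplex. For a triangle, $\theta$ is half the largest angle.
The existence theorem of Ouyang and Wang turns out to be the case $\kappa=1$.
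We also locate the circumcenter and settle existence at the critical value of $\kappa$.
For arbitrary Legendre kernels and simplices of a fixed dimension at least two, we show that a generic simplex has a backward circumcenter exactly when the kernel has full domain, and that every simplex has one exactly when the kernel is quadratic. Every simplex has a forward circumcenter exactly when the kernel grows superlinearly along rays.
\end{abstract}

{\small
\noindent{\bfseries 2020 Mathematics Subject Classification:} Primary 52A41, 90C25; Secondary 26B25, 47H05.

\noindent{\bfseries Keywords:} Bregman circumcenter, Legendre function, condition number, maximum angle condition, $C^{1,1}$ extension.
}

\section{Introduction}

The success of circumcentered reflections \cite{BBS} led to a theory of circumcenters in Hilbert spaces \cite{BOW}, which Ouyang and Wang \cite{OW} carried over to the Bregman distance $\D_f$ of a Legendre function $f$.
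A backward circumcenter of a finite set $\cS$ is a point $x\in\aff\cS\cap\dom f$ at which $\D_f(x,q)$ has the same value for all $q\in\cS$. Forward circumcenters are defined with the arguments exchanged.
The existence theorems \cite[Theorems~3.7 and~4.6]{OW} start from a point that is already equidistant from $\cS$ and project it onto $\aff\cS$.
The backward theorem also requires, among other things, that the space be finite-dimensional, that $\D_f$ be jointly convex, and that $\aff\cS\subseteq\inte\dom f$.
We shall see that these assumptions force $f$ to be quadratic on $\aff\cS$.

The later convergence theory in \cite{O} takes over these existence results.
In computational geometry, Boissonnat, Nielsen and Nock \cite{BNN} construct Bregman circumspheres of points in general position by lifting them to the graph of $f$; see also \cite{EW}. Nielsen \cite{N} recently expressed this construction through power distances. Edelsbrunner, Virk and Wagner \cite{EVW} locate the centers of smallest enclosing spheres, which solve a different problem.
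To our knowledge, the following question has not been answered: how far from quadratic may $f$ be before a given simplex loses its circumcenter?

\emph{We answer this question exactly, for every simplex in a Hilbert space, in terms of the condition number of $f$ and a single angle of the simplex. No equidistant point is assumed to exist. We also determine the Legendre functions for which all simplices, or generic simplices, have a backward circumcenter.}

The angle in question, $\theta(\cS)$, comes from Jamet's work on finite element interpolation \cite{J,Ra}. We obtain the following results.
\begin{itemize}
\item[\textbf{R1:}] Theorem~\ref{t:exist} gives existence, uniqueness and location of the backward circumcenter when the condition number of $f$ on $\conv\cS$ is below $\cot^2(\theta(\cS)/2)$ and $\dom f$ contains an explicit ball of $\aff\cS$. Proposition~\ref{p:OW} recovers \cite[Theorem~3.7(ii)]{OW} from the case of condition number one.
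\item[\textbf{R2:}] Theorem~\ref{t:sharp} shows that this threshold is exact for each individual simplex, and decides what happens at the threshold.
\item[\textbf{R3:}] Theorems~\ref{t:generic} and~\ref{t:rigid} characterize generic and universal existence of backward circumcenters among all Legendre functions. Theorem~\ref{t:forward} characterizes universal existence of forward circumcenters.
\end{itemize}

Section~\ref{s:prelim} collects the tools, chief among them the extension theorem of Wells \cite{W}. We prove \textbf{R1} and \textbf{R2} in Section~\ref{s:back}, and \textbf{R3} in Sections~\ref{s:general} and~\ref{s:forward}. Section~\ref{s:compare} sets the results against the Euclidean case and gives examples. Section~\ref{s:concl} concludes.

\section{Preliminaries}\label{s:prelim}

\subsection*{Notation}
In all that follows,
\[
\boxed{\ \HH\text{ is a real Hilbert space, }f\text{ is a Legendre function on }\HH,\text{ and }\Omega:=\inte\dom f.\ }
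\]
We write $\Pro_M$ for the orthogonal projector onto a closed linear subspace $M$, and $B[c;r]$ for a closed ball. An \emph{$m$-simplex} is a set of $m+1$ affinely independent points. A function is \emph{quadratic} if it is the sum of a continuous quadratic form and a continuous affine function on the whole space.

\subsection*{Legendre functions and Bregman circumcenters}
We use the term Legendre in the sense of \cite{BBC}, and need only the following properties.

\begin{fact}[{\cite[Section~5]{BBC}}]\label{f:leg}
The function $f$ is proper, closed and convex, and $\dom\partial f=\Omega\ne\varnothing$. On $\Omega$ it is continuous, strictly convex and G\^ateaux differentiable. The conjugate $f^*$ is Legendre, and $\nabla f\colon\Omega\to\inte\dom f^*$ is a bijection with inverse $\nabla f^*$. Both gradients are norm-to-weak continuous and locally bounded.
\end{fact}

In particular, $(q,p)\mapsto\innp{\nabla f(q),p}$ is continuous on $\Omega\times\HH$. For $v\ne0$, the function $t\mapsto\innp{\nabla f(q+tv),v}$ is strictly increasing on the interval where it is defined.
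For $q\in\Omega$ and $x\in\HH$, put
\begin{equation}\label{e:tau}
\tau_q(x):=f(q)+\innp{\nabla f(q),x-q}=\innp{\nabla f(q),x}-f^*(\nabla f(q)),
\qquad \D_f(x,q):=f(x)-\tau_q(x).
\end{equation}

\begin{definition}[{\cite[Definitions~3.5 and~4.5]{OW}}]
For a nonempty finite set $\cS\subseteq\Omega$, let
\[
\BE_f(\cS):=\{x\in\dom f:\D_f(x,\cdot)\text{ is constant on }\cS\},\quad
\FE_f(\cS):=\{y\in\Omega:\D_f(\cdot,y)\text{ is constant on }\cS\}.
\]
The sets of \emph{backward} and \emph{forward circumcenters} are $\BCC_f(\cS):=\aff\cS\cap\BE_f(\cS)$ and $\FCC_f(\cS):=\aff\cS\cap\FE_f(\cS)$. In the forward case, $\cS\subseteq\dom f$ is allowed.
\end{definition}

These sets do not change when $f$ is multiplied by a positive constant, when a continuous affine function is added to $f$, or when the inner product is replaced by an equivalent one. The next lemma lets us compute circumcenters inside $\aff\cS$.

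\begin{lemma}\label{l:restrict}
Let $U$ be a finite-dimensional affine subspace that meets $\Omega$, and identify $U$ with $M:=U-U$ by a translation. Then $g:=f|_U$ is Legendre, $\inte\dom g=U\cap\Omega$, $\nabla g=\Pro_M\nabla f$, and $\D_g=\D_f$ on $U\times(U\cap\Omega)$.
\end{lemma}
\begin{proof}
As $f$ is finite and continuous at a point of $U$, the subdifferential chain rule gives $\partial g=\Pro_M\partial f$. Hence $\partial g$ is single-valued on its domain $U\cap\Omega$. By \cite[Theorem~26.1]{R}, $g$ is essentially smooth and $\inte\dom g=U\cap\Omega$. Strict convexity on this set is inherited from $f$, and the remaining claims follow.
\end{proof}

\begin{lemma}\label{l:level}
Let $m\ge2$, and let $\varphi$ be strictly convex and $C^1$ on an open convex subset of $\RR^m$. If $\nabla\varphi(\xi)\ne0$, then the level set of $\varphi$ through $\xi$ contains an $m$-simplex.
\end{lemma}
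\begin{proof}
In suitable coordinates, the level set contains the graph of a function on a ball of $\RR^{m-1}$. If this graph lay in a hyperplane, the function would be affine. Then $\varphi$ would be constant on a segment, contrary to strict convexity.
\end{proof}

\subsection*{Condition numbers and Jamet's angle}
\begin{definition}
Let $C\subseteq\Omega$ be convex. The \emph{condition number} $\kappa_f(C)$ is the least $\kappa\ge1$ such that, for some $\mu>0$,
\begin{equation}\label{e:cond}
(\forall x,y\in C)\quad \mu\norm{x-y}^2\le\innp{\nabla f(x)-\nabla f(y),x-y}\le\kappa\mu\norm{x-y}^2 .
\end{equation}
It is $+\infty$ if there is no such $\kappa$. For $1\le\kappa<+\infty$, we denote by $\cF_\kappa$ the class of Legendre functions with $\dom f=\HH$ and $\kappa_f(\HH)\le\kappa$.
\end{definition}

With $\kappa$ we always associate $\rho:=(\kappa-1)/(\kappa+1)\in[0,1[$. If $h\colon\HH\to\RR$ has a $\rho$-Lipschitz gradient, then $\frac12\norm{\cdot}^2+h\in\cF_\kappa$. We need a local form of the standard converse.

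\begin{lemma}\label{l:normal}
Let $C\subseteq\Omega$ be convex, with $M:=\spn(C-C)$ finite-dimensional and $\kappa_f(C)\le\kappa<+\infty$. After $f$ is multiplied by a positive constant, $h:=f-\frac12\norm{\cdot}^2$ is such that $\Pro_M\nabla h$ is $\rho$-Lipschitz on $C$.
\end{lemma}
\begin{proof}
Scale $f$ so that $\mu=1-\rho$ and $\kappa\mu=1+\rho$ in \eqref{e:cond}. Then $\abs{\innp{\nabla h(x)-\nabla h(y),x-y}}\le\rho\norm{x-y}^2$ on $C$. We work in $\aff C$, where $h$ is $C^1$ near $C$ with gradient $\Pro_M\nabla h$. Let $x,y$ be relative interior points of $C$. Near the segment $[x,y]$, all sufficiently fine mollifications of $h$ satisfy the same inequality. Their Hessians are symmetric, and so have norm at most $\rho$. Integrating along $[x,y]$ and passing to the limit gives the Lipschitz bound for $x,y$. It extends to $C$ by continuity.
\end{proof}

\begin{fact}[{Wells \cite{W}; see \cite[Proposition~3.2 and Theorem~3.4]{ALM}}]\label{f:wells}
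Let $X$ be a Hilbert space, let $K>0$, and let $(q_i,h_i,k_i)\in X\times\RR\times X$ for $0\le i\le m$, with the $q_i$ distinct. There is a function $h\colon X\to\RR$ with $K$-Lipschitz gradient such that $h(q_i)=h_i$ and $\nabla h(q_i)=k_i$ for all $i$ if and only if
\begin{equation}\label{e:wells}
(\forall i,j)\quad
\bigl|h_j-h_i-\tfrac12\innp{k_i+k_j,q_j-q_i}\bigr|\le\frac K4\norm{q_i-q_j}^2-\frac1{4K}\norm{k_i-k_j}^2 .
\end{equation}
\end{fact}

The following angle is due to Jamet \cite{J}. As in \cite{Ra}, we take all edges into account.

\begin{definition}
Let $\cS$ be a finite set with at least two points, and let $M:=\spn(\cS-\cS)$. An \emph{edge} of $\cS$ is a nonzero vector in $\cS-\cS$. Define $\theta(\cS)\in[0,\pi/2[$ by
\begin{equation}\label{e:sigma}
\cos\theta(\cS)=\sigma(\cS):=\min_{v\in M,\ \norm v=1}\ \max_{e\text{ edge of }\cS}\frac{\abs{\innp{v,e}}}{\norm e}.
\end{equation}
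Let $V(\cS)$ be the set of minimizers $v$, and put
\[
\kappa^*(\cS):=\frac{1+\sigma(\cS)}{1-\sigma(\cS)}=\cot^2\frac{\theta(\cS)}2\in\ ]1,+\infty].
\]
\end{definition}

Here $\sigma(\cS)>0$ because the edges span $M$, and $\sigma(\cS)<1$ exactly when $\dim M\ge2$. The numbers $\kappa-\kappa^*(\cS)$ and $\rho-\sigma(\cS)$ have the same sign.

\section{Backward Bregman circumcenters: the threshold}\label{s:back}
In this section,
\[
\boxed{\ \cS:=\{q_0,\ldots,q_m\}\subseteq\Omega\text{ consists of }m+1\ge2\text{ distinct points.}\ }
\]
We set $U:=\aff\cS$, $M:=U-U$, $\sigma:=\sigma(\cS)$, and
\[
L:=\spn\{\nabla f(q_i)-\nabla f(q_0):1\le i\le m\},\qquad
Z:=\{x\in\HH:\tau_{q_0}(x)=\cdots=\tau_{q_m}(x)\}.
\]
By \eqref{e:tau}, $\BE_f(\cS)=Z\cap\dom f$ and $\BCC_f(\cS)=U\cap Z\cap\dom f$.

\subsection*{The underlying linear system}
The first lemma adapts \cite[Lemma~3.3 and Proposition~3.6]{OW}. It involves the matrix
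\begin{equation}\label{e:A}
A:=\bigl(\innp{\nabla f(q_i)-\nabla f(q_0),q_j-q_0}\bigr)_{i,j=1}^m .
\end{equation}

\begin{lemma}\label{l:linear}
\leavevmode
\begin{enumerate}
\item The set $U\cap Z$ is empty or a translate of $M\cap L^\perp$.
\item The matrix $A$ is invertible if and only if $\cS$ is a simplex and $M\cap L^\perp=\{0\}$. In that case $U\cap Z$ consists of the single point
\begin{equation}\label{e:x}
x_{\cS}:=q_0+\sum_{j=1}^m\alpha_j(q_j-q_0),\qquad\text{where }\alpha:=A^{-1}\bigl(\D_f(q_0,q_i)\bigr)_{i=1}^m .
\end{equation}
\item If $M\cap L^\perp=\{0\}$, $\dim L\le\dim M$ and $Z\ne\varnothing$, then $U\cap Z$ is a singleton.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\tau_{q_i}(x)-\tau_{q_0}(x)=\innp{\nabla f(q_i)-\nabla f(q_0),x-q_0}-\D_f(q_0,q_i)$. Thus $Z$ is empty or a translate of $L^\perp$, which gives (i). Since $A\alpha=0$ means that $\sum_j\alpha_j(q_j-q_0)\in L^\perp$, the same identity gives (ii). In (iii), the map $\Pro_L\colon M\to L$ is injective, hence bijective. Therefore $\HH=M\oplus L^\perp$, and $U$ meets each translate of $L^\perp$ exactly once.
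\end{proof}

\subsection*{Existence, uniqueness and location}
The estimate behind part (i) of the next theorem is a nonlinear form of Wielandt's inequality \cite[Section~7.4]{HJ}, applied to each edge.

\begin{theorem}\label{t:exist}
Suppose that $\kappa_f(\conv\cS)\le\kappa<\kappa^*(\cS)$.
\begin{enumerate}
\item We have $M\cap L^\perp=\{0\}$. In particular, $\cS$ has at most one backward circumcenter.
\item Let $\cS$ be a simplex with Euclidean circumcenter $c$ and circumradius $R$. Then $A$ is invertible and
\begin{equation}\label{e:bound}
\norm{x_{\cS}-c}\le r:=\frac{\rho R}{\sigma-\rho}.
\end{equation}
If $U\cap B[c;r]\subseteq\dom f$, then $\BCC_f(\cS)=\{x_{\cS}\}$.
\item Let $\cS$ be possibly affinely dependent. If $U\subseteq\dom f$, $\dim L\le\dim M$ and $\BE_f(\cS)\ne\varnothing$, then $\BCC_f(\cS)$ is a singleton.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{l:normal}, we may assume that $f=\frac12\norm\cdot^2+h$, where $\Pro_M\nabla h$ is $\rho$-Lipschitz on $\conv\cS$. The hypothesis says that $\rho<\sigma$.

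(i): Suppose that $v\in M\cap L^\perp$ is a unit vector. Then $\innp{v,\nabla f(q_i)-\nabla f(q_j)}=0$ for all $i,j$, that is,
\begin{equation}\label{e:kernel}
\innp{v,q_i-q_j}=-\innp{v,\Pro_M\nabla h(q_i)-\Pro_M\nabla h(q_j)}.
\end{equation}
Hence $\abs{\innp{v,e}}\le\rho\norm e$ for every edge $e$. This gives $\sigma\le\rho$, a contradiction. Uniqueness follows from Lemma~\ref{l:linear}(i).

(ii): The matrix $A$ is invertible by (i) and Lemma~\ref{l:linear}(ii). Put $x:=x_{\cS}$ and fix an edge $e=b-a$, where $a,b\in\cS$. For $t\in[0,1]$, let $p(t):=a+te$ and $k(t):=\Pro_M\nabla h(p(t))$. As $x-p(t)\in M$,
\[
\tau_{p(t)}(x)=\tfrac12\norm x^2-\tfrac12\norm{x-p(t)}^2+h(p(t))+\innp{k(t),x-p(t)} .
\]
This is a Lipschitz function of $t$. Its derivative is $\innp{e+k'(t),x-p(t)}$ almost everywhere, and $\norm{k'(t)}\le\rho\norm e$. Its values at $0$ and $1$ agree because $x\in Z$. Moreover, $\int_0^1\innp{e,c-p(t)}\,dt=0$ because $\norm{c-a}=\norm{c-b}$. Since $p(t)\in B[c;R]$, we obtain
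\[
\abs{\innp{e,x-c}}=\Bigl|\int_0^1\innp{k'(t),x-p(t)}\,dt\Bigr|\le\rho\norm e\,(\norm{x-c}+R).
\]
Divide by $\norm e$ and maximize over the edges. As $x-c\in M$, \eqref{e:sigma} yields $\sigma\norm{x-c}\le\rho(\norm{x-c}+R)$, which is \eqref{e:bound}. The last assertion follows because then $x\in\dom f$.

(iii): Combine (i) with Lemma~\ref{l:linear}(iii).
\end{proof}

The hypotheses of \cite[Theorem~3.7(ii)]{OW} include those of the next proposition, since convexity of $\D_f$ is part of the definition of allowing forward Bregman projections. The conclusion of that theorem is that the minimizer of $\D_f(z,\cdot)$ over $U$ belongs to $\BCC_f(\cS)$.

\begin{proposition}\label{p:OW}
Suppose that $\D_f$ is convex on $\Omega\times\Omega$ and that $U\subseteq\Omega$.
\begin{enumerate}
\item The map $\nabla f$ is affine on $U$, $\dim L\le\dim M$, and $\kappa_f(U)=1$ for an equivalent inner product on $\HH$.
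\item If $z\in\BE_f(\cS)$, then $\BCC_f(\cS)$ consists of one point, the unique minimizer of $\D_f(z,\cdot)$ over $U$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i): The argument extends the known fact that a kernel of full domain with jointly convex distance is quadratic; compare \cite{BB}. Let $x,y\in\Omega$ and $v\in M$. For small $\varepsilon>0$, the point $x_\varepsilon:=(x-\varepsilon q_0)/(1-\varepsilon)$ lies in $\Omega$, so
\[
x+v=(1-\varepsilon)x_\varepsilon+\varepsilon(q_0+v/\varepsilon)\in\Omega .
\]
The same holds for $y$. As $\D_f$ vanishes on the diagonal, convexity gives $\D_f(x+v,y+v)\le(1-\varepsilon)\D_f(x_\varepsilon,y_\varepsilon)$. Letting $\varepsilon\to0$, and repeating the argument for $(x+v,y+v,-v)$, we get $\D_f(x+v,y+v)=\D_f(x,y)$. Differentiation in $x$ gives
\[
\nabla f(x+v)-\nabla f(y+v)=\nabla f(x)-\nabla f(y).
\]
So $Tv:=\nabla f(q_0+v)-\nabla f(q_0)$ is additive on $M$. It is norm-to-weak continuous, hence linear, and $L=T(M)$. The form $\innp{Tv,w}$ on $M$ is the Hessian of $f|_U$, so it is symmetric, and it is positive definite by strict convexity. Use it as the inner product on the first summand of $M\oplus M^\perp$. Then $\kappa_f(U)=1$.

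(ii): In the new inner product, Theorem~\ref{t:exist}(iii) applies with $\kappa=1$. Thus $\BCC_f(\cS)=\{x\}$ for some $x$. Return to the original inner product. For $u\in U$,
\[
\D_f(z,u)=\D_f(z,x)+\D_f(x,u)+\innp{\nabla f(x)-\nabla f(u),z-x}.
\]
The last term vanishes, since $\nabla f(x)-\nabla f(u)\in L$ and $z-x\in L^\perp$. Finally, $\D_f(x,u)>0$ unless $u=x$.
\end{proof}

Unlike Proposition~\ref{p:OW}, Theorem~\ref{t:exist} applies to kernels whose domain contains no line.

\begin{example}
Let $f(x)=\sum_{k=1}^n(x_k\ln x_k-x_k)$ on $[0,+\infty[^n$, and let $a>0$. Every nonobtuse triangle $\cS\subseteq[a,2a]^n$ with circumradius $R\le a$ has exactly one backward circumcenter. For $f(x)=-\sum_{k=1}^n\ln x_k$, the same is true when $\cS\subseteq[a,\sqrt2a]^n$.
\end{example}
\begin{proof}
In both cases the diagonal Hessian shows that we may take $\kappa=2$, so $\rho=1/3$. Jamet's angle of a triangle is half its largest angle (see the proof of Corollary~\ref{c:triangle}), so $\sigma\ge1/\sqrt2$ and $r<R\le a$. As $c\in\conv\cS$, the ball $B[c;r]$ lies in the open orthant.
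\end{proof}

\subsection*{Sharpness for every simplex}
For a unit vector $v$, write $\Pi_vx:=x-\innp{v,x}v$. The function $\frac12\norm{\Pi_v\cdot}^2$ is not strictly convex. Nevertheless, its values and gradients on $\cS$ are those of a well-conditioned kernel.

\begin{lemma}\label{l:extremal}
Suppose that $q_0=0$, so that $U=M$, and let $v\in V(\cS)$. There is a function $h_v\colon M\to\RR$ with $\sigma$-Lipschitz gradient such that
\begin{equation}\label{e:jet}
(\forall i)\quad h_v(q_i)=-\tfrac12\innp{v,q_i}^2\quad\text{and}\quad\nabla h_v(q_i)=-\innp{v,q_i}v .
\end{equation}
\end{lemma}
\begin{proof}
Put $t_i:=\innp{v,q_i}$ and apply Fact~\ref{f:wells} with $X=M$ and $K=\sigma$. The left side of \eqref{e:wells} is
$\abs{\frac12(t_i^2-t_j^2)+\frac12(t_i+t_j)(t_j-t_i)}=0$. The right side is nonnegative because $\abs{t_i-t_j}\le\sigma\norm{q_i-q_j}$.
\end{proof}

\begin{theorem}\label{t:sharp}
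Let $\cS$ be an $m$-simplex in $\HH$ with $m\ge2$, and let $1\le\kappa<+\infty$.
\begin{enumerate}
\item If $\kappa<\kappa^*(\cS)$, then $\BCC_f(\cS)$ is a singleton for every $f\in\cF_\kappa$.
\item If $\kappa>\kappa^*(\cS)$, then some $C^\infty$ function $f\in\cF_\kappa$ has $\BE_f(\cS)=\varnothing$, and hence $\BCC_f(\cS)=\varnothing$.
\item If $\kappa=\kappa^*(\cS)$, then $\BCC_f(\cS)$ fails to be a singleton for some $f\in\cF_\kappa$. It is nonempty for every $f\in\cF_\kappa$ if and only if $\Pi_v(\cS)$ lies on a Euclidean sphere for every $v\in V(\cS)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) follows from Theorem~\ref{t:exist}(ii). For the other parts, translate so that $q_0=0$.

(ii): Here $\rho>\sigma$. Fix $v\in V(\cS)$. The $m+1$ points $\Pi_vq_i$ lie in the $(m-1)$-dimensional space $M\cap v^\perp$. So there are reals $a_i$, not all zero, with $\sum_ia_i=0$ and $\sum_ia_i\Pi_vq_i=0$. If $f$ is any kernel with $\nabla f(q_i)=\Pi_vq_i$ for all $i$, then
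\begin{equation}\label{e:obstruction}
(\forall x\in\HH)\quad\sum_ia_i\tau_{q_i}(x)=\sum_ia_i\bigl(f(q_i)-\norm{\Pi_vq_i}^2\bigr).
\end{equation}
The left side vanishes on $Z$. It therefore suffices to find a smooth $f\in\cF_\kappa$ with these gradients for which the right side is nonzero.

Let $h^\varepsilon$ be a mollification of $h_v$ on $M$ at scale $\varepsilon$. Its gradient is $\sigma$-Lipschitz, and the vectors $w_i:=\nabla h_v(q_i)-\nabla h^\varepsilon(q_i)$ satisfy $\norm{w_i}\le\sigma\varepsilon$. Fix smooth compactly supported functions $\chi_i$ on $M$, equal to $1$ near $q_i$ and to $0$ near the other vertices. For reals $b_i$ with $\abs{b_i}\le\varepsilon$, set
\[
h(x):=h^\varepsilon(x)+\sum_i\chi_i(x)\bigl(b_i+\innp{w_i,x-q_i}\bigr),\qquad f:=\tfrac12\norm\cdot^2+h\circ\Pro_M .
\]
The Lipschitz constant of $\nabla h$ is at most $\sigma+O(\varepsilon)$, uniformly in the $b_i$. Hence $f\in\cF_\kappa$ for small $\varepsilon$. By \eqref{e:jet}, $\nabla f(q_i)=\Pi_vq_i$. The right side of \eqref{e:obstruction} is a nonconstant affine function of $(b_0,\ldots,b_m)$, so it is nonzero for some admissible choice.

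(iii): Here $\rho=\sigma$. For $v\in V(\cS)$, the function $f_v:=\frac12\norm\cdot^2+h_v\circ\Pro_M$ belongs to $\cF_\kappa$. By \eqref{e:jet}, $\nabla f_v(q_i)=\Pi_vq_i$, and for this kernel
\begin{equation}\label{e:projected}
\tau_{q_i}(x)=\tfrac12\norm x^2-\tfrac12\norm{x-\Pi_vq_i}^2 .
\end{equation}
Since $v\in M\cap L^\perp$, Lemma~\ref{l:linear}(i) shows that $\BCC_{f_v}(\cS)$ is empty or contains a line. By \eqref{e:projected}, it is empty when $\Pi_v(\cS)$ lies on no sphere.

Conversely, suppose that $\Pi_v(\cS)$ lies on a sphere for all $v\in V(\cS)$, and let $f\in\cF_\kappa$. By Lemmas~\ref{l:restrict} and~\ref{l:normal}, we may assume that $\HH=M$ and $f=\frac12\norm\cdot^2+h$, with $\nabla h$ being $\sigma$-Lipschitz. The spheres may be centered in $M$, by projecting their centers. If $L^\perp=\{0\}$, Lemma~\ref{l:linear}(ii) gives a circumcenter. Otherwise take a unit vector $v\in L^\perp$, and put $t_i:=\innp{v,q_i}$ and $k_i:=\nabla h(q_i)$. As in \eqref{e:kernel},
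\begin{equation}\label{e:chain}
t_i-t_j=-\innp{v,k_i-k_j},\qquad\text{so}\qquad \abs{t_i-t_j}\le\norm{k_i-k_j}\le\sigma\norm{q_i-q_j}.
\end{equation}
In particular, $v\in V(\cS)$. Call an edge $e$ \emph{tight} if $\abs{\innp{v,e}}=\sigma\norm e$.

We claim that the tight edges span $M$. If not, choose a unit vector $w$ orthogonal to all of them, with $\innp{v,w}\ge0$. For small $\varepsilon>0$, every edge satisfies $\abs{\innp{v+\varepsilon w,e}}\le\sigma\norm e$, whereas $\norm{v+\varepsilon w}>1$. This contradicts \eqref{e:sigma}. The edges of a disconnected graph on $m+1$ points span at most $m-1$ dimensions. Hence the graph of tight edges on $\cS$ is connected.

On a tight edge, both inequalities in \eqref{e:chain} are equalities, so $k_i-k_j=-(t_i-t_j)v$. By connectedness, $k_i+t_iv$ does not depend on $i$. After subtracting a linear function from $f$, we have $k_i=-t_iv$ for all $i$. On a tight edge the right side of \eqref{e:wells}, with $K=\sigma$, is zero, and so
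\[
h(q_j)-h(q_i)=\tfrac12\innp{k_i+k_j,q_j-q_i}=\tfrac12(t_i^2-t_j^2).
\]
Using connectedness again and subtracting a constant, we get $h(q_i)=-\frac12t_i^2$ for all $i$. Thus $h$ satisfies \eqref{e:jet}, and \eqref{e:projected} holds for $f$. The center of a sphere through $\Pi_v(\cS)$ is therefore a backward circumcenter.
\end{proof}

\section{Backward Bregman circumcenters for arbitrary kernels}\label{s:general}
We now fix $f$, with no bound on its condition number, and let the simplex vary. In this section,
\[
\boxed{\ m\text{ is an integer with }2\le m\le\dim\HH.\ }
\]
Let $\Delta_m$ be the set of affinely independent tuples in $\Omega^{m+1}$. It is open and dense in $\Omega^{m+1}$, and we regard its elements as simplices. Let $N_m\subseteq\Delta_m$ be the set of tuples for which the matrix \eqref{e:A} is invertible.

\subsection*{Generic existence}
\begin{lemma}\label{l:generic}
The set $N_m$ is open and dense in $\Omega^{m+1}$, and $\cS\mapsto x_{\cS}$ is continuous on it. If $\HH=\RR^n$, then $\Omega^{m+1}\smallsetminus N_m$ is Lebesgue null.
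\end{lemma}
\begin{proof}
Openness and continuity follow from Fact~\ref{f:leg} and \eqref{e:x}. We prove the other claims for $N_k$, $0\le k\le m$, by induction, starting from $N_0:=\Omega$.

Fix $(q_0,\ldots,q_{k-1})\in N_{k-1}$, with associated objects $U',M',L',A'$ (the empty determinant being $1$). Invertibility of $A'$ gives $\HH=M'\oplus L'^\perp$, and $U'\ne\HH$ since $k\le\dim\HH$. Every $q_k\in\Omega\smallsetminus U'$ has the form $u+tw$, where $u\in U'$, $t>0$, and $w\in L'^\perp$ is a unit vector. From the last column of $A$, subtract the combination of the other columns that corresponds to $u-q_0\in M'$. Only the last entry of that column can remain nonzero, and
\[
\det A=t\,\innp{\nabla f(u+tw)-\nabla f(q_0),w}\det A' .
\]
The inner product is strictly increasing in $t$. So each ray $\{u+tw:t>0\}$ contains at most one point $q_k\in\Omega$ with $\det A=0$. As $U'$ is nowhere dense, the points $q_k$ with $\det A\ne0$ are dense in $\Omega$. In $\RR^n$, the other points form a Borel set, which is null by Fubini's theorem and polar coordinates in $L'^\perp$. The induction hypothesis, with Fubini's theorem once more, completes the step.
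\end{proof}

\begin{theorem}\label{t:generic}
The following are equivalent.
\begin{enumerate}
\item $\dom f=\HH$.
\item $\BCC_f(\cS)$ is a singleton for all $\cS$ in an open dense subset of $\Delta_m$.
\item $\BCC_f(\cS)\ne\varnothing$ for all $\cS$ in a dense subset of $\Delta_m$.
\end{enumerate}
If $\HH=\RR^n$, they hold if and only if $\BCC_f(\cS)$ is a singleton for almost every $\cS\in\Delta_m$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{l:linear}(ii) and~\ref{l:generic}, (i) implies (ii) and the almost-everywhere statement. Each of these implies (iii).

Suppose that (i) fails. Since $\dom f$ is convex with nonempty interior, there is a point $x\notin\overline{\dom f}$. Choose an $m$-dimensional affine subspace $U$ that contains $x$ and meets $\Omega$. Identify it with $\RR^m$, and let $g:=f|_U$. The gradient of $g^*-\innp{x,\cdot}$ does not vanish on $\inte\dom g^*$, because $\nabla g^*$ takes its values in $\Omega$. By Lemma~\ref{l:level}, there are affinely independent $\xi_0,\ldots,\xi_m\in\inte\dom g^*$ such that $y=x$ solves the nonsingular system
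\begin{equation}\label{e:dual}
\innp{\xi_i-\xi_0,y}=g^*(\xi_i)-g^*(\xi_0)\qquad(1\le i\le m).
\end{equation}
Put $q_i:=\nabla g^*(\xi_i)$. By \eqref{e:tau}, the solutions of \eqref{e:dual} are the points of $U$ at which all the $\tau_{q_i}$ agree. Move the $q_i$ slightly within $U$ to make them affinely independent, and update $\xi_i=\nabla g(q_i)$. The system stays nonsingular, and its solution stays outside $\overline{\dom f}$. We obtain $\cS\in N_m$ with $x_{\cS}\notin\overline{\dom f}$. By Lemma~\ref{l:generic}, the same holds throughout a neighborhood of $\cS$ in $\Delta_m$. So (iii) fails.
\end{proof}

\subsection*{Universal existence}
The exceptional set in Theorem~\ref{t:generic} is empty only for quadratic kernels.

\begin{theorem}\label{t:rigid}
Every $\cS\in\Delta_m$ has a backward circumcenter if and only if $f$ is quadratic.
\end{theorem}
\begin{proof}
If $f$ is quadratic with Hessian $T$, then $L=T(M)$ and $\innp{Tv,v}>0$ for $v\ne0$. Thus $M\cap L^\perp=\{0\}$, and Lemma~\ref{l:linear}(ii) applies.

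Conversely, suppose that every $\cS\in\Delta_m$ has a backward circumcenter. Then $\dom f=\HH$ by Theorem~\ref{t:generic}. Let $g$ be the restriction of $f$ to an $m$-dimensional linear subspace, identified with $\RR^m$. For $v\in\RR^m\smallsetminus\{0\}$, put $\psi_v:=\innp{\nabla g(\cdot),v}$.

\emph{Step 1: each level set of $\psi_v$ lies in a hyperplane.}
Suppose instead that $\psi_v=s$ on an $m$-simplex $\{q_0,\ldots,q_m\}$. The points $\nabla g(q_i)$ lie in the hyperplane $Y:=\{\xi:\innp{\xi,v}=s\}$. By continuity, they have relatively open neighborhoods $W_i\subseteq Y\cap\inte\dom g^*$ such that $\nabla g^*(\xi_0),\ldots,\nabla g^*(\xi_m)$ are affinely independent whenever $\xi_i\in W_i$.

The graph of $g^*$ over $W_i$ lies in no proper affine subspace of the $m$-dimensional space $Y\times\RR$. Indeed, such a subspace would project onto $Y$ and so be the graph of an affine function, whereas $g^*$ is strictly convex and $\dim Y\ge1$. Hence we can choose the $\xi_i\in W_i$ one after another so that the $m+1$ points $(\xi_i,g^*(\xi_i))$ are affinely independent. By assumption, the simplex $\{\nabla g^*(\xi_i)\}_i$ has a backward circumcenter $y$, and $y$ solves \eqref{e:dual}. This puts those $m+1$ points on the graph of an affine function on $Y$, which has dimension $m-1$. We have a contradiction.

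\emph{Step 2: the nonempty level sets of $\psi_v$ are parallel hyperplanes.}
The function $\psi_v$ is continuous and strictly increasing in the direction $v$. So each nonempty level set disconnects $\RR^m$. A proper subset of a hyperplane does not do so. By Step 1, the level sets are therefore whole hyperplanes. Being disjoint, they are translates of one linear hyperplane $Y_v$, and $v\notin Y_v$.

\emph{Step 3: $\nabla g$ is affine.}
Let $e\ne0$. The nonzero vector $\nabla g(y+e)-\nabla g(y)$ is orthogonal to $v$ exactly when $e\in Y_v$. So the line $\ell(e)$ that it spans does not depend on $y$. Let $e,e'$ be linearly independent. If $\ell(e)=\ell(e')$, choose a nonzero $v\in\spn\{e,e'\}$ orthogonal to this line. Then $e,e'\in Y_v$, and hence $v\in Y_v$, which is false. Therefore
\[
\nabla g(e+e')-\nabla g(e)-\nabla g(e')+\nabla g(0)\in\ell(e)\cap\ell(e')=\{0\}.
\]
Independent pairs are dense because $m\ge2$. Thus the continuous map $\nabla g-\nabla g(0)$ is additive, and hence linear.

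It follows that the continuous function $Q:=\D_f(\cdot,0)$ is a positive definite quadratic form on each two-dimensional linear subspace of $\HH$. So $\sqrt Q$ is a norm that satisfies the parallelogram law. By the Jordan--von Neumann theorem, $Q$ is a quadratic form on $\HH$, and $f=Q+\tau_0$ is quadratic.
\end{proof}

\section{Forward Bregman circumcenters}\label{s:forward}
Forward circumcenters have no finite threshold. Their existence is governed by the growth of $f$, which can replace the assumption $\FE_f(\cS)\ne\varnothing$ of \cite[Theorem~4.6]{OW}. We start from the lifting construction of \cite{BNN}, carried out inside the affine hull.

\begin{lemma}\label{l:forward}
Let $\cS\subseteq\dom f$ be a simplex whose affine hull $U$ meets $\Omega$. Let $g:=f|_U$, and let $\xi$ be the gradient of the affine function on $U$ that agrees with $g$ on $\cS$. Then $\FCC_f(\cS)=\{\nabla g^*(\xi)\}$ if $\xi\in\inte\dom g^*$, and $\FCC_f(\cS)=\varnothing$ otherwise.
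\end{lemma}
\begin{proof}
A point $y\in U\cap\Omega$ lies in $\FE_f(\cS)$ exactly when $g-\innp{\nabla g(y),\cdot}$ is constant on $\cS$, that is, when $\nabla g(y)=\xi$. Apply Lemma~\ref{l:restrict} and Fact~\ref{f:leg}.
\end{proof}

\begin{theorem}\label{t:forward}
Let $2\le m\le\dim\HH$.
\begin{enumerate}
\item Every $m$-simplex in $\Omega$ has a forward circumcenter if and only if
\begin{equation}\label{e:growth}
(\forall q\in\Omega)(\forall v\in\HH\smallsetminus\{0\})\quad\lim_{t\to+\infty}f(q+tv)/t=+\infty .
\end{equation}
In that case, every simplex in $\dom f$ whose affine hull meets $\Omega$ has exactly one.
\item Let $f\in\cF_\kappa$, and let $\cS$ be an $m$-simplex with Euclidean circumcenter $c$ and circumradius $R$. Then $\FCC_f(\cS)=\{y\}$, where $\norm{y-c}\le\rho R/\bigl((1-\rho)\sigma(\cS)\bigr)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i): Let $g$ be a restriction of $f$ as in Lemma~\ref{l:restrict}. By \cite[Theorem~8.5 and Corollary~13.3.1]{R}, $g^*$ is finite everywhere if and only if \eqref{e:growth} holds for $g$. So \eqref{e:growth} implies existence and uniqueness, by Lemma~\ref{l:forward}.

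Suppose that \eqref{e:growth} fails along some ray. Restrict $f$ to an $m$-dimensional affine subspace containing that ray, and take $\xi\notin\dom g^*$. The gradient of $g-\innp{\xi,\cdot}$ never vanishes. By Lemma~\ref{l:level}, this function is constant on some $m$-simplex in $\Omega$. By Lemma~\ref{l:forward}, that simplex has no forward circumcenter.

(ii): Strong convexity implies \eqref{e:growth}, so $y$ exists and is unique. By Lemma~\ref{l:normal}, we may assume that $g:=f|_{\aff\cS}$ equals $\frac12\norm\cdot^2+h$, with $\nabla h$ being $\rho$-Lipschitz. For an edge $e=b-a$ we have $\innp{\nabla g(y),e}=g(b)-g(a)$ and $\int_0^1\innp{a+te-c,e}\,dt=0$. Hence
\[
\abs{\innp{\nabla g(y)-\nabla g(c),e}}=\Bigl|\int_0^1\innp{\nabla h(a+te)-\nabla h(c),e}\,dt\Bigr|\le\rho R\norm e .
\]
By \eqref{e:sigma}, $(1-\rho)\norm{y-c}\le\norm{\nabla g(y)-\nabla g(c)}\le\rho R/\sigma(\cS)$.
\end{proof}

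\section{A comparison with classical circumcenters}\label{s:compare}
Circumcentered reflection methods for two sets use three points. For triangles, our results take the following form.

\begin{corollary}\label{c:triangle}
Let $\cS$ be a $2$-simplex with largest angle $\gamma$. It has a unique forward circumcenter for every $f\in\cF_\kappa$. It has a backward circumcenter for every $f\in\cF_\kappa$ if and only if
\[
\kappa<\cot^2(\gamma/4),
\]
and that circumcenter is then unique.
\end{corollary}
\begin{proof}
The first claim is Theorem~\ref{t:forward}(ii). The three edge directions divide the circle of directions modulo $\pi$ into arcs whose lengths are the angles of the triangle. So $\theta(\cS)=\gamma/2$. No $v\in V(\cS)$ is parallel to an edge, so $\Pi_v(\cS)$ consists of three distinct collinear points and lies on no sphere. Apply Theorem~\ref{t:sharp}.
\end{proof}

The threshold is $7+4\sqrt3\approx13.93$ for an equilateral triangle and $3+2\sqrt2\approx5.83$ for a right triangle. The other alternative of Theorem~\ref{t:sharp}(iii) occurs in dimension three.

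\begin{example}
Let $\cS:=\{(1,1,1),(1,-1,-1),(-1,1,-1),(-1,-1,1)\}$. A backward circumcenter exists for all $f\in\cF_\kappa$ if and only if $\kappa\le3+2\sqrt2$. When $\kappa=3+2\sqrt2$, some $f\in\cF_\kappa$ has a whole line of them.
\end{example}
\begin{proof}
For a unit vector with $\abs{v_1}\ge\abs{v_2}\ge\abs{v_3}$, the maximum in \eqref{e:sigma} is $(\abs{v_1}+\abs{v_2})/\sqrt2$, and $(\abs{v_1}+\abs{v_2})^2\ge1+v_2^2$. Hence $\sigma(\cS)=1/\sqrt2$, and $V(\cS)$ consists of the signed coordinate vectors. Each $\Pi_v(\cS)$ is the vertex set of a square. Apply Theorem~\ref{t:sharp} and Lemma~\ref{l:linear}(i).
\end{proof}

The next example shows that the bound \eqref{e:bound} on the distance to the classical circumcenter cannot be multiplied by any universal constant smaller than one.

\begin{example}
Let $0<\rho<\sigma\le\sqrt3/2$ and $\cS:=\{(0,0),(\sigma,\pm\sqrt{1-\sigma^2})\}$. Then $\sigma(\cS)=\sigma$, and for some $f\in\cF_\kappa$,
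\[
\norm{x_{\cS}-c}=(1-\sigma^2)\,\frac{\rho R}{\sigma-\rho}.
\]
\end{example}
\begin{proof}
The largest angle is $2\arccos\sigma$, the vector $v:=(1,0)$ lies in $V(\cS)$, and $c=Rv$ with $R=1/(2\sigma)$. Take $f:=\frac12\norm\cdot^2+(\rho/\sigma)h_v$. By \eqref{e:jet}, $\tau_0=0$, and $\tau_q(tv)=(\sigma-\rho)t-\frac12(1-\rho\sigma)$ for both nonzero vertices $q$. So $x_{\cS}=\frac{1-\rho\sigma}{2(\sigma-\rho)}v$. Subtracting $c$ gives the claim.
\end{proof}

Finally, familiar kernels already fail on triangles, although the classical circumcenter exists.

\begin{example}
Let $\HH=\RR^2$.
\begin{enumerate}
\item For $f(x)=\frac14(x_1^4+x_2^4)$ and $t:=2^{-1/3}$, the triangle $\{(1,0),(0,1),(t,t)\}$ has no backward circumcenter.
\item For $f(x)=\exp(x_1)+\exp(x_2)$, any three distinct points at which $f=1$ form a triangle with no forward circumcenter.
\end{enumerate}
\end{example}
\begin{proof}
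(i): The three functions $\tau_q$ are $x_1-\frac34$, $x_2-\frac34$ and $\frac12(x_1+x_2)-\frac34t$. The third exceeds the mean of the other two everywhere.
(ii): The points are not collinear, by strict convexity. In Lemma~\ref{l:forward} we have $\xi=0$, which is not a value of $\nabla f$.
\end{proof}

\section{Conclusions}\label{s:concl}
The number $\cot^2(\theta(\cS)/2)$ is the exact condition number at which a simplex $\cS$ can cease to have a unique backward Bregman circumcenter. This is a statement about the whole class $\cF_\kappa$: a particular kernel above the threshold may still give a circumcenter. Indeed, every kernel of full domain does so for generic simplices, although only quadratic kernels do so for all of them. Forward circumcenters exist for all simplices precisely under superlinear growth along rays. We have not studied convergence rates of the associated iterative methods.

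\begin{thebibliography}{99}
\bibitem{ALM} D.~Azagra, E.~Le Gruyer, and C.~Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of $1$-jets in Hilbert and superreflexive spaces. \emph{J. Funct. Anal.}, 274, 2018. Numbering as in arXiv:1706.02235.

\bibitem{BB} H.~H. Bauschke and J.~M. Borwein. Joint and separate convexity of the Bregman distance. In \emph{Inherently Parallel Algorithms in Feasibility and Optimization and their Applications}, pages 23--36. Elsevier, 2001.

\bibitem{BBC} H.~H. Bauschke, J.~M. Borwein, and P.~L. Combettes. Essential smoothness, essential strict convexity, and Legendre functions in Banach spaces. \emph{Commun. Contemp. Math.}, 3:615--647, 2001.

\bibitem{BOW} H.~H. Bauschke, H.~Ouyang, and X.~Wang. On circumcenters of finite sets in Hilbert spaces. arXiv:1807.02093, 2018.

\bibitem{BBS} R.~Behling, J.~Y. Bello Cruz, and L.-R. Santos. Circumcentering the Douglas--Rachford method. \emph{Numer. Algorithms}, 78:759--776, 2018.

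\bibitem{BNN} J.-D. Boissonnat, F.~Nielsen, and R.~Nock. Bregman Voronoi diagrams. \emph{Discrete Comput. Geom.}, 44:281--307, 2010.

\bibitem{EVW} H.~Edelsbrunner, \v{Z}.~Virk, and H.~Wagner. Smallest enclosing spheres and Chernoff points in Bregman geometry. In \emph{SoCG 2018}, LIPIcs 99, pages 35:1--35:13.

\bibitem{EW} H.~Edelsbrunner and H.~Wagner. Topological data analysis with Bregman divergences. arXiv:1607.06274, 2016.

\bibitem{HJ} R.~A. Horn and C.~R. Johnson. \emph{Matrix Analysis}. Cambridge University Press, second edition, 2013.

\bibitem{J} P.~Jamet. Estimations d'erreur pour des \'el\'ements finis droits presque d\'eg\'en\'er\'es. \emph{RAIRO Anal. Num\'er.}, 10:43--60, 1976.

\bibitem{N} F.~Nielsen. Bregman power divergences. arXiv:2607.24197, 2026.

\bibitem{O} H.~Ouyang. Bregman circumcenters: monotonicity and forward weak convergence. arXiv:2105.02308, 2021.

\bibitem{OW} H.~Ouyang and X.~Wang. Bregman circumcenters: basic theory. arXiv:2104.03234. Numbering as in the version of April 2021.

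\bibitem{Ra} A.~Rand. Average interpolation under the maximum angle condition. arXiv:1112.4100, 2011.

\bibitem{R} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{W} J.~C. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. \emph{J. Differential Geom.}, 8:135--152, 1973.
\end{thebibliography}

\end{document}
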